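# Certifying Distributional Fairness under Sensitive Shifting: The Optimal Accuracy Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Li, Weber, Liu, Zhang and Li certify the fairness of a model by bounding its worst loss over equal-base-rate distributions in a Hellinger ball, optionally with a non-skewness constraint on the group proportions. For sensitive shifting, they state that a convex program gives the tight certificate. We show that this program is nonconvex and NP-hard, and we determine how fast it can be approximated. At every fixed radius, a certificate with slack $\varepsilon$ for $S$ groups and $C$ labels can be computed in time $(SC/\varepsilon)^{\tilde O(\varepsilon^{-4/3})}$, improving on the exponent $\varepsilon^{-2}$ of general methods for bilinear optimization. Under the Exponential Time Hypothesis, time $\exp(\tilde\Omega(\varepsilon^{-4/3}))$ is necessary, even when $S,C=O(\varepsilon^{-4/3})$. When the training distribution itself has equal base rates, the optimal exponent drops from $4/3$ to $1$.

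## 1 Introduction

A model trained on biased data may be deployed on a population whose labels are independent of the sensitive attribute. Kang et al. [12] define a *fairness certificate* as an upper bound on the model's loss over all such populations near the training distribution. In their *sensitive shifting* scenario, only the proportions of the (group, label) subpopulations change. Their framework also allows a *non-skewness* constraint, which limits how much the proportions of two groups may differ.

Sensitive shifting is the case that [12] presents as fully solved: its Theorem 2 gives an exact reformulation and calls it convex. The reformulation is correct, and its feasible set is convex. Its objective, however, is bilinear. This is harmless for the two groups and two labels in the experiments of [12], where a two-dimensional search suffices. For intersectional groups and many labels, it leaves the cost of a nearly tight certificate undetermined.

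We determine this cost up to logarithmic factors in the exponent.

**Technical Contributions.**

1. We prove that slack $\varepsilon$ requires time $\exp(\tilde\Omega(\varepsilon^{-4/3}))$ under the Exponential Time Hypothesis (ETH). The construction combines a biased training distribution with the non-skewness constraint.
2. We give a deterministic approximation scheme with the same exponent, for every training distribution and every non-skewness level.
3. For fair training distributions, we prove matching bounds with exponent $1$.
4. We show that the program in [12, Thm. 2] is NP-hard even without the non-skewness constraint.

**Related Work.** Weber et al. [20] bound the loss of a black-box model over a Hellinger ball, and Chen et al. [6] bound the change in group fairness under distribution shift. Kharitenko et al. [14] study the nonconvexity caused by product structure in Wasserstein ambiguity sets. We know of no published complexity lower bound for the certificate of [12].

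The closest algorithms enumerate sparse empirical distributions, following Maurey's method [18]; see Lipton, Markakis and Mehta [15], Barman [1], and Brandão and Harrow [5]. Applied here, that approach takes time $\exp(O(\varepsilon^{-2}\log S\log C))$. Exponent $1$ is known for quadratic optimization over the whole simplex [4], but the sparse solutions used there need not lie in a Hellinger ball. Repeated refinement of a sampled solution appears in Karpinski and Schudy [13]. Our variance bound plays the role of the Bernstein condition in learning theory [2].

Our lower bounds start from short PCPs [3, 7], as do the bounds for dense constraint satisfaction in [10]. They also use almost Euclidean subspaces of $\ell_1$ [9], the graph construction of [8], and the Motzkin–Straus theorem [16].

## 2 Nearly Tight Certificates under Sensitive Shifting

**Notations.** Let $p_{s,y}$ be the training probability of group $s\in[S]$ and label $y\in[C]$. Let $E_{s,y}\in[0,1]$ be the model's mean loss on that subpopulation. We write $\Sigma_n$ for the probability simplex and $\mathbf e_y$ for a standard basis vector. Square roots, squares and the product $\circ$ of vectors are entrywise. For nonnegative vectors $k,r$, put
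$$A=(\sqrt{p_{s,y}})_{s,y},\qquad B(k,r)=\sqrt k^{\top}A\sqrt r,\qquad \mathrm{sk}(k)=\max_s k_s-\min_s k_s .$$
The function $B$ is concave, and $\|A\|_F=1$. Throughout, the radius $\rho$ is fixed and $\beta=1-\rho^2\in(0,1)$ is rational. Implicit constants may depend on $\beta$, and a tilde hides powers of $\log(1/\varepsilon)$.

A distribution is *fair* if group and label are independent. Under sensitive shifting, a fair test distribution gives weight $k_sr_y$ to subpopulation $(s,y)$. Its loss is $k^\top Er$, and its squared Hellinger distance from the training distribution is $1-B(k,r)$. The tight certificate is therefore
$$V=\max_{(k,r)\in\mathcal F}k^\top Er,\qquad 
\mathcal F=\{(k,r)\in\Sigma_S\times\Sigma_C:\ B(k,r)\ge\beta,\ \mathrm{sk}(k)\le\Delta\}.\tag{1}$$
The last constraint is the non-skewness constraint [12, Eq. (1)]. Setting $\Delta=1$ removes it and gives the program of [12, Thm. 2].

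An instance has *margin* $\sigma$ if some $(k,r)\in\mathcal F$ has $B(k,r)\ge\beta+\sigma$.

**Problem 1 (Certificate with slack $\varepsilon$).** The input consists of rational $p>0$, $E$, $\Delta$, $\varepsilon\in(0,1/2]$, and a valid margin $\sigma>0$. Output a number $\bar\ell$ with $V\le\bar\ell\le V+\varepsilon$.

*Remark.* Program (1) is nonconvex already for $S=C=2$. Take $p$ uniform, $E=I$, $\beta=0.9$ and $\Delta=1$. The points $k=r=(0.8,0.2)$ and $k=r=(0.2,0.8)$ are feasible with value $0.68$. Their midpoint is a stationary point with value $0.5$. A solver that stops there returns an invalid certificate.

## 3 The Complexity of Fairness Certification

### 3.1 Core Idea: The Cost of Concentrating on One Label

We first explain the exponent informally. Non-skewness confines $k$ to a cube, in which Boolean assignments can be encoded. The label distribution $r$ has no such constraint and may concentrate on one label.

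A biased training distribution can tie $d$ labels to $d$ groups, which pushes $r$ toward $k$. Since $\|A\|_F=1$, breaking this tie costs only about $d^{-1/2}$. If each column of $E$ has $b$ perturbed entries, concentrating on one label gains about $b/d$. The tie thus survives only for $b\lesssim\sqrt d$. Sums of $b$ signed terms have typical size $\sqrt b$, so $d$ bits can be hidden at scale $\sqrt b/d=d^{-3/4}$.

The algorithm reverses this reasoning. Guessing $A\sqrt r$ to accuracy $\zeta$ takes about $\zeta^{-2}$ samples. After that guess, moving mass to one label is nearly free, and global optimality forbids such a move from gaining much. This bounds a sampling variance by $O(\zeta)$, so about $\zeta/\varepsilon^2$ further samples suffice. The two costs agree at $\zeta=\varepsilon^{2/3}$.

### 3.2 Lower Bounds

**Theorem 1.** *Assume ETH. There is an absolute constant $c$ such that, for every fixed $\beta$, no algorithm solves Problem 1 in time*
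$$\exp\!\big(\varepsilon^{-\kappa}/\log^c(1/\varepsilon)\big)\cdot\mathrm{poly}(\text{input length})$$
*in any of the following cases:*

- *(a) $\kappa=4/3$, for arbitrary $p$ and $\Delta$;*
- *(b) $\kappa=1$, for uniform $p$ and arbitrary $\Delta$;*
- *(c) $\kappa=1$, for arbitrary $p$ and $\Delta=1$.*

*This holds even for the 0–1 loss, constant margin, and $S,C=O(\varepsilon^{-\kappa})$. The problems in (b) and (c) are also NP-hard.*

*Proof sketch.* For (a), we encode satisfied clauses in Euclidean norms of blocks of length about $\sqrt d$ and embed each block into $\ell_1$. This gives a quadratic form on $[-1,1]^d$ whose rows have $\ell_1$ norm $O(\sqrt d)$ and whose maximum has a gap of order $d^{5/4}$. The tie between groups and labels transfers it to a gap of order $d^{-3/4}$ in (1). Parts (b) and (c) have gaps of order $1/d$. The full proof is in Appendix B.2. ∎

### 3.3 A Matching Certification Algorithm

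**Theorem 2.** *Problem 1 can be solved deterministically in time*
$$(SC/\varepsilon)^{O(\varepsilon^{-\kappa}\log^2(1/\varepsilon))}\cdot\mathrm{poly}(\text{input length},1/\sigma),$$
*where $\kappa=4/3$ in general and $\kappa=1$ if the training distribution is fair.*

*Proof sketch.* Fix a nearly optimal pair $(k^\circ,r^\circ)$. We maintain a convex set of label distributions that contains $r^\circ$ and on which $k^\circ$ has value at least $V-t$. A convex program finds another group distribution $k^1$ with this property. The difference $k^\circ-k^1$ has a sparse unbiased estimator whose suitably weighted variance is $O(t+\zeta)$. Enumerating its sample averages yields a cut that reduces $t$. After $O(\log\log(4/\varepsilon))$ rounds, $t=O(\varepsilon)$. The full proof is in Appendix B.3. ∎

**Implications.** On the instances of Theorem 1(a,b), the algorithm takes time $\exp(\tilde O(\varepsilon^{-\kappa}))$. Hence both exponents are optimal under ETH. For every fixed slack, the running time is polynomial in $S$ and $C$. The margin is used only to solve the convex subproblems in finite precision, and the number of subproblems does not depend on it.

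## 4 Conclusion

Under ETH, the optimal accuracy exponent for sensitive shifting with a non-skewness constraint is $4/3$, and it is $1$ for fair training distributions. Unless P = NP, no polynomial-time method computes the tight certificate. One subcase is not determined: for arbitrary training distributions with $\Delta=1$, we show only that the exponent lies between $1$ and $4/3$.

# Appendices

## A Omitted Background

**ETH.** We use the following form [11]: satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$.

**A gap problem.** A not-all-equal (NAE) clause has three literals, possibly repeated, and is satisfied unless all three have the same value.

**Fact 1** ([3, 7, 17]). *There are constants $\delta_0\in(0,1)$, $D$, $c_0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to NAE instances with $m$ clauses, where $n\le m=O(n\log^{c_0}n)$. Each variable occurs at most $D$ times. Satisfiable formulas give satisfiable instances (YES). Unsatisfiable formulas give instances in which at most $(1-\delta_0)m$ clauses can be satisfied (NO).*

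This is the quasilinear PCP theorem followed by two standard linear-size reductions. First, $l_1\vee l_2\vee l_3$ becomes $\mathrm{NAE}(l_1,l_2,a)$ and $\mathrm{NAE}(\neg a,l_3,z_0)$, with $a$ fresh and $z_0$ shared. Second, expander replacement bounds the occurrences, with $z=z'$ written as $\mathrm{NAE}(z,\neg z',\neg z')$. By adding clauses on fresh variables and decreasing $\delta_0$, we may assume that $m=b^2$ for an integer $b$ and that $\delta_0$ is rational.

**Fact 2** (Motzkin–Straus [16]). *Let $W$ be the identity plus the adjacency matrix of a graph with independence number $\iota$. Then $z^\top Wz\ge\|z\|_1^2/\iota$ for all $z\ge0$.*

**Fact 3** (Bernstein; see [19]). *Let $Z_1,\dots,Z_N$ be i.i.d. and centered, with $|Z_i|\le2$ and variance $v$. With probability at least $1-2e^{-L}$,*
$$\Big(\frac1N\sum_i Z_i\Big)^2\le \frac{4vL}N+\frac{4L^2}{N^2}.$$

## B Proofs of Main Results

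### B.1 Repairing Nearly Feasible Points

**Lemma 1.** *Let $k\in\Sigma_S$ with $\mathrm{sk}(k)\le\Delta$, let $r\ge0$, and suppose $B(k,r)\ge\beta-\lambda$ for some $\lambda>0$.*

*(i) If $\|r\|_1\le1-2\lambda/\beta$, then $k^\top Er\le V$.*

*(ii) If $r\in\Sigma_C$ and the instance has margin $\sigma$, then $k^\top Er\le V+2\lambda/\sigma$.*

*Proof.* (i) The hypotheses force $\lambda\le\beta/2$, so $r\ne0$. Then
$$B(k,r/\|r\|_1)\ge\frac{\beta-\lambda}{\sqrt{1-2\lambda/\beta}}\ge\beta .$$
Since $E\ge0$, normalizing $r$ does not decrease the objective.

(ii) Mix $(k,r)$ with a point witnessing the margin, giving that point weight $\lambda'=\lambda/(\lambda+\sigma)$. The mixture is feasible by concavity. Its value is at least $(1-\lambda')^2k^\top Er\ge k^\top Er-2\lambda'$. ∎

### B.2 Proof of Theorem 1

Take an instance from Fact 1, with $m=b^2$ large and $n'\le3m$ variables valued in $\{\pm1\}$. Let $M$ be the $3m\times n'$ matrix whose rows are the linear forms
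$$(l_1-l_2)/2,\qquad(l_2-l_3)/2,\qquad(l_3-l_1)/2$$
for each clause. Its rows have $\ell_1$ norm at most $1$, and its columns have $\ell_1$ norm at most $D$. For a sign vector $z$, the entries of $Mz$ lie in $\{0,\pm1\}$. A satisfied clause contributes exactly two nonzero entries, and an unsatisfied clause contributes none.

#### A quadratic form with a large gap

**Lemma 2.** *In time $2^{O(b)}$ one can construct a symmetric rational $d\times d$ matrix $G$, where $d=\Theta(m)$ is a perfect square, with the following properties.*

1. *$G\mathbf 1=0$, all entries are $O(1)$, and all rows have $\ell_1$ norm $O(d^{1/2})$.*
2. *$\|Gx\|_1=O(d^{5/4})$ for all $x\in[-1,1]^d$.*
3. *The value $\mathrm{val}(G)=\max_{x\in[-1,1]^d}x^\top Gx$ is attained at a sign vector with zero sum.*
4. *For constants $c_1>c_2$, we have $\mathrm{val}(G)\ge c_1d^{5/4}$ in the YES case and $\mathrm{val}(G)\le c_2d^{5/4}$ in the NO case.*

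*Proof.* Put $q=3b$ and $\nu=\delta_0/8$. We first find constants $h,J,\lambda$ and an integer matrix $R\in[-h,h]^{Jq\times q}$ such that
$$(1-\nu)\lambda q\|v\|_2\le\|Rv\|_1\le(1+\nu)\lambda q\|v\|_2\qquad\text{for all }v\in\{0,\pm1\}^q.\tag{2}$$

Let each entry of $R$ be an independent sum of $h$ random signs. For $v\ne0$, the coordinates of $Rv/(\sqrt h\|v\|_2)$ are independent normalized sums of at least $h$ signs. For a large constant $h$, the central limit theorem and uniform integrability put their mean absolute value within a factor $1\pm\nu/4$ of $\sqrt{2/\pi}$.

These coordinates are sub-Gaussian with an absolute constant. By the sub-Gaussian Hoeffding inequality [19], the average of their absolute values deviates from its mean by more than $\frac\nu4\sqrt{2/\pi}$ with probability at most $2e^{-\Omega(\nu^2Jq)}$. This is below $3^{-q}$ for a large constant $J$. Take $\lambda$ rational and sufficiently close to $J\sqrt{2h/\pi}$. Then the expected number of vectors $v$ violating (2) is below $1$.

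Fix the entries of $R$ one at a time, keeping this conditional expectation below $1$. For each $v$, the quantity $\|Rv\|_1$ is an integer of polynomial magnitude, and its conditional law can be computed exactly by dynamic programming. This finds $R$ in time $3^q\mathrm{poly}(q)$.

Next, split the clauses into $b$ blocks of $b$ clauses. Let $M_j$ consist of the rows of $M$ in block $j$, and let $F$ be the vertical stack of the matrices $RM_j$. The entries of $F$ are at most $hD$ in absolute value, and its rows and columns have $\ell_1$ norm $O(b)$.

By convexity, $\|F\|_{\infty\to1}=\max_{z\in[-1,1]^{n'}}\|Fz\|_1$ is attained at a sign vector. For a sign vector $z$, the number $\|M_jz\|_2^2$ is twice the number of satisfied clauses in block $j$. Put $\Lambda=\lambda qb\sqrt{2b}=3\sqrt2\,\lambda b^{5/2}$. By (2) and Cauchy–Schwarz over the blocks,
$$\|F\|_{\infty\to1}\in[(1-\nu)\Lambda,(1+\nu)\Lambda]\ \ \text{(YES)},\qquad
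\|F\|_{\infty\to1}\le(1+\nu)\sqrt{1-\delta_0}\,\Lambda\ \ \text{(NO)}.$$
Our choice of $\nu$ gives $(1+\nu)\sqrt{1-\delta_0}<1-\nu$.

Let $d=(4Jb)^2$. Pad $\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}$ with zeros to a matrix $G_0$ of order $d/2$, and set
$$G=\begin{pmatrix}G_0&-G_0\\-G_0&G_0\end{pmatrix}.$$
For $x=(x',x'')$ we have $x^\top Gx=(x'-x'')^\top G_0(x'-x'')$. Hence $\mathrm{val}(G)=8\|F\|_{\infty\to1}$, attained at a sign vector with $x''=-x'$. Also $\|Gx\|_1\le8\|F\|_{\infty\to1}$ on the cube. All four properties follow. ∎

#### A training distribution that ties labels to groups

Fix a rational $a_0\in(\beta,1)$ for which $a=\sqrt{1-a_0^2}$ is rational. For a large perfect square $d$, put
$$\theta=\frac a{\sqrt d},\qquad\mu=\frac{a_0-\beta}{a_0-\theta}\in[a_0-\beta,1),\qquad\Delta_d=\frac{2\mu}d,\qquad d_0=\lceil1/\Delta_d\rceil .$$
The labels are $0,1,\dots,d$. The groups are $1,\dots,d$ together with $d_0$ *anchor* groups. Set $p_{i,i}=\theta^2$ for $i\in[d]$ and $p_{s,0}=a_0^2/d_0$ for each anchor $s$. All other entries are zero for now; we make them positive at the end.

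For any $\Delta\ge\Delta_d$, this instance has margin $a_0-\beta$, witnessed by $k$ uniform on the anchors and $r=\mathbf e_0$. Write $u,v$ for the restrictions of $k,r$ to $[d]$, and let $\chi=\|\sqrt u-\sqrt v\|_2$.

**Lemma 3.** *(i) If $(k,r)\in\Sigma_S\times\Sigma_C$ and $B(k,r)\ge\beta$, then $\|u\|_1\|v\|_1\le\mu^2-\mu\theta\chi^2/2$.*

*(ii) Every pair $u=v\ge0$ of mass $\mu$ extends to a pair $(k,r)$ with $B(k,r)=\beta$ and with each anchor mass at most $\Delta_d$.*

*Proof.* Let $\bar\mu=(\|u\|_1+\|v\|_1)/2$. Cauchy–Schwarz on the anchors and the AM–GM inequality give
$$\beta\le B(k,r)\le a_0(1-\bar\mu)+\theta(\bar\mu-\chi^2/2).$$
Since $0<a_0-\theta\le1$, it follows that $\bar\mu\le\mu-\theta\chi^2/2$. Now (i) follows from $\|u\|_1\|v\|_1\le\bar\mu^2\le\mu\bar\mu$.

For (ii), give each anchor mass $(1-\mu)/d_0$ and put $r_0=1-\mu$. Then $B=a_0(1-\mu)+\theta\mu=\beta$. ∎

#### The gap for part (a)

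Use this $p$ with the matrix $G$ of Lemma 2, and let $\Delta=\Delta_d$. For a small rational constant $\alpha>0$, set $E_{i,j}=\frac12+\alpha G_{i,j}$ on $[d]\times[d]$ and $E=0$ elsewhere. The objective is
$$k^\top Er=\tfrac12\|u\|_1\|v\|_1+\alpha\,u^\top Gv .$$
Take $u=v=\frac\mu d(\mathbf 1+x)$, with $x$ from property 3. All group masses then lie in $[0,\Delta_d]$, so Lemma 3(ii) gives
$$V\ge V_0:=\mu^2/2+\alpha\mu^2\,\mathrm{val}(G)/d^2 .$$

Conversely, let $(k,r)\in\mathcal F$. By non-skewness, $u$ is a multiple of $\mathbf 1$ plus $\frac\mu dx$ for some $x\in[-1,1]^d$, and $\max_iu_i\le3/d$. Let $\phi=Gu=\frac\mu dGx$. Properties 1 and 2 give
$$\|\phi\|_\infty=O(d^{-1/2}),\qquad\|\phi\|_1=O(d^{1/4}),\qquad\sum_iu_i\phi_i^2\le\frac3d\|\phi\|_\infty\|\phi\|_1=O(d^{-5/4}).$$
We have $v-u=2\sqrt u\circ(\sqrt v-\sqrt u)+(\sqrt v-\sqrt u)^2$. By Cauchy–Schwarz, for a constant $c_3$ independent of $\alpha$,
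$$u^\top Gv=u^\top Gu+\phi\cdot(v-u)\le\mu^2\,\mathrm{val}(G)/d^2+c_3d^{-5/8}\chi+c_3d^{-1/2}\chi^2 .$$
With $c_4=a(a_0-\beta)/8$, Lemma 3(i) gives $\frac12\|u\|_1\|v\|_1\le\mu^2/2-2c_4d^{-1/2}\chi^2$. If $\alpha\le c_4/c_3$, then
$$k^\top Er\le V_0+\alpha c_3d^{-5/8}\chi-c_4d^{-1/2}\chi^2\le V_0+\frac{\alpha^2c_3^2}{4c_4}\,d^{-3/4}.$$
By property 4, the YES and NO values of $V$ are separated by at least
$$\Big(\alpha\mu^2(c_1-c_2)-\frac{\alpha^2c_3^2}{4c_4}\Big)d^{-3/4}.$$
For a small constant $\alpha$, this is $\Omega(m^{-3/4})$.

#### The gap for part (b)

Let $S=2n'$ and $C=\lceil6/\beta^2\rceil m$. Take $p$ uniform, which gives margin $1-\beta$. For a small rational constant $\alpha>0$, let $\Delta=2\alpha/S$ and
$$E=\tfrac12\mathbf 1\mathbf 1^\top+\tfrac12\begin{pmatrix}M^\top&-M^\top&0\\-M^\top&M^\top&0\end{pmatrix}.$$
Every $k$ with $\mathrm{sk}(k)\le\Delta$ is a multiple of $\mathbf 1$ plus $\frac\alpha S(x',x'')$, with $x',x''\in[-1,1]^{n'}$. Writing $z=(x'-x'')/2$ and $\phi(z)=(Mz,-Mz,0)$, we get
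$$k^\top Er=\tfrac12+\tfrac\alpha S\,\phi(z)\cdot r,\qquad B(k,r)=\Big(\sum_s\sqrt{k_s/S}\Big)\Big(\sum_y\sqrt{r_y/C}\Big).$$
The first factor of $B$ is at most $1$, so feasibility implies $\sum_y\sqrt{r_y/C}\ge\beta$.

The maximum of $\phi(z)\cdot r$ under this last constraint is convex in $z$, so it is largest at a sign vector. For a sign vector, a fraction $f$ of the entries of $\phi(z)$ equal $1$ and the same fraction equal $-1$. Here $f$ is $2/C$ times the number of satisfied clauses, so $f\le f_1:=2m/C\le\beta^2/3$. The maximum is $0$ if $f=0$. For $f>0$, averaging over level sets shows that it equals
$$\Psi(f)=\max\Big\{\int_0^f\varrho-\int_{1-f}^1\varrho\ :\ \varrho\text{ a probability density on }[0,1],\ \int_0^1\sqrt\varrho\ge\beta\Big\}.$$
We have $\Psi(f)>0$ because $\beta<1$, and $\Psi(f)<1$ because $f<\beta^2$.

We claim that $\Psi$ is strictly increasing on $(0,f_1]$. Let $f'<f$, and take an optimizer $\varrho$ for $f'$ that is constant on each of its three intervals. Its objective for $f$ is still $\Psi(f')>0$. So $\varrho$ is nonconstant, and hence nonconstant on $[0,f]$ or on $[1-f,1]$. Averaging it on these two intervals preserves the objective and strictly increases $\int\sqrt\varrho$. We can then mix in a little of the uniform density on $[0,f]$, whose objective is $1$. This proves the claim.

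In the NO case we therefore have $V\le\frac12+\frac\alpha S\Psi((1-\delta_0)f_1)$.

In the YES case, take a satisfying $z$ and $k=(\mathbf 1+\alpha(z,-z))/S$. The first factor of $B$ is at least $1-\alpha^2$. Mixing the optimal $r$ with weight $O(\alpha^2)$ of the uniform distribution restores feasibility, so
$$V\ge\tfrac12+\tfrac\alpha S(1-O(\alpha^2))\Psi(f_1).$$
Since $f_1$ is a constant, a small constant $\alpha$ gives a gap $\Omega(1/S)=\Omega(1/m)$.

#### The gap for part (c)

As in [8], form a graph whose vertices are pairs consisting of a clause and a satisfying assignment of its variables. Join two vertices if they share a clause or disagree on a variable. Add vertices adjacent to all others until there are $d=9m$ vertices. The independence number is $m$ in the YES case and at most $(1-\delta_0)m$ in the NO case.

Let $W$ be as in Fact 2. Use the training distribution of Lemma 3 with $\Delta=1$. Set $E_{i,j}=1-W_{i,j}$ on $[d]\times[d]$ and $E=0$ elsewhere. The objective is $\|u\|_1\|v\|_1-u^\top Wv$.

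In the YES case, spread $u=v$ uniformly with mass $\mu$ over a maximum independent set. This gives $V\ge\mu^2(1-1/m)$.

In the NO case, consider a feasible point with value at least $\mu^2(1-2/m)$. Then $\|u\|_1\|v\|_1\ge\mu^2(1-2/m)$, and Lemma 3(i) gives $\chi^2=O(d^{-1/2})$. Thus $\|u-v\|_1\le2\chi=o(1)$, and $z=\min(u,v)$ has mass at least $\mu-o(1)$. Since $u^\top Wv\ge z^\top Wz$, Fact 2 bounds the value by
$$\mu^2-\frac{(1-o(1))\mu^2}{(1-\delta_0)m}.$$
The gap is again $\Omega(1/m)$.

#### Completing the proof

In parts (a) and (c), replace $p$ by $(1-d^{-4})p+d^{-4}/(SC)$. This changes $A$ by at most $\sqrt2\,d^{-2}$ in Frobenius norm, and so changes $B$ by at most that amount. The margin stays above $(a_0-\beta)/2$. By Lemma 1(ii), applied in both directions, $V$ changes by $O(d^{-2})$, which preserves the gaps.

Every loss matrix $E$ arises from the 0–1 loss. On subpopulation $(s,y)$, let the non-sensitive feature equal $y$ with probability $1-E_{s,y}$ and another label otherwise. Let the classifier output that feature.

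In each part, a certificate with a suitable slack $\varepsilon=\Theta(m^{-1/\kappa})$ distinguishes YES from NO, and $S,C=O(m)$. The reduction takes time $2^{O(\sqrt m)}$ in (a) and polynomial time in (b) and (c). With $c=c_0+1$, an algorithm as in the theorem would decide satisfiability in time $2^{O(m/\log^cm)}=2^{o(n)}$, contradicting ETH. ∎

### B.3 Proof of Theorem 2

**High-Level Illustration.** We first guess a few features of a nearly optimal pair. Lemma 5 then uses global optimality to bound the effect of coordinatewise changes to $k$. Lemma 6 turns that bound into a variance bound, and Lemma 7 turns the variance bound into a cut.

It suffices to obtain slack $O(\varepsilon)$ and then rescale $\varepsilon$. Fix a rational $\zeta\in[\varepsilon,1]$, to be chosen at the end, and put
$$K=\frac{64}{(\beta\varepsilon)^2},\qquad L=\lceil2\ln(K/\varepsilon^2)\rceil,\qquad N=\lceil L\zeta/\varepsilon^2\rceil .$$
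Let $\bar p_y=\sum_sp_{s,y}$ be the training label marginal.

#### Initial guesses

**Lemma 4.** *There are $(k^\circ,r^\circ)\in\mathcal F$ and a label $y_0$ such that $k^{\circ\top}Er^\circ\ge V-\varepsilon$ and $r^\circ\le K\pi$, where $\pi=(\bar p+\mathbf e_{y_0})/2$.*

*Proof.* Let $(k^\circ,r)$ be optimal, and let $y_0$ maximize $(E^\top k^\circ)_y$. Put $\nu=\beta\varepsilon/4$. Obtain $r'$ from $r$ by zeroing the coordinates with $r_y>\bar p_y/\nu^2$, and let $\theta$ be the mass removed. Each such coordinate contributes at most $\sqrt{\bar p_yr_y}\le\nu r_y$ to $B$. Hence $B(k^\circ,r')\ge\beta(1-\varepsilon\theta/4)$.

Since $(1-x)^{-2}\le1+4x$ on $[0,1/4]$, the vector $(1+\varepsilon\theta)r'$ satisfies $B\ge\beta$. Its mass is at most $1-(1-\varepsilon)\theta$. Put the missing mass on $y_0$ and call the result $r^\circ$. By the choice of $y_0$, the objective falls by at most $\varepsilon\theta$. Finally, $r^\circ\le2\bar p/\nu^2+\mathbf e_{y_0}\le K\pi$. ∎

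Fix this pair. The algorithm enumerates three objects:

- the label $y_0$;
- the number $\ell$ obtained by rounding $\min_sk^\circ_s$ down to a multiple of $\zeta^2/S$, which has at most $1+\zeta^{-2}$ possible values;
- a rational vector $w\ge0$ with $\|w-A\sqrt{r^\circ}\|_2\le\zeta$.

For $w$, a list of size $(C+1)^{O(\zeta^{-2})}$ suffices, by Maurey's argument. Indeed, the vectors $a_y=A\mathbf e_y/\sqrt{\bar p_y}$ have unit length, and
$$A\sqrt{r^\circ}=\sum_y\sqrt{\bar p_yr^\circ_y}\;a_y,\qquad\sum_y\sqrt{\bar p_yr^\circ_y}\le1 .$$
So $A\sqrt{r^\circ}$ is the mean of a random element of $\{0,a_1,\dots,a_C\}$. An average of $\lceil4/\zeta^2\rceil$ independent copies has mean squared error at most $\zeta^2/4$. We list rational $\zeta/2$-approximations of all such averages.

If the training distribution is fair, then $A$ has rank one. In that case $A\sqrt{r^\circ}$ is a known unit vector times a number in $[0,1]$, and a list of size $O(1/\zeta)$ suffices.

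Define the convex sets
$$\mathcal U(\lambda)=\{k\in\Sigma_S:\ \ell\le k_s\le\ell+\Delta+\zeta^2/S\ \text{ for all }s,\quad w\cdot\sqrt k\ge\beta-\lambda\},$$
$$\mathcal R(\lambda)=\{r\in\Sigma_C:\ r\le K\pi,\quad\|(w-A\sqrt r)_+\|_2\le\lambda\}.$$
For correct guesses, $k^\circ\in\mathcal U(\zeta)$ and $r^\circ\in\mathcal R(\zeta)$.

To compute exactly, we use rational polytopes $\mathcal U,\mathcal R_0,\mathcal F^+$ with
$$\mathcal U(\zeta)\subseteq\mathcal U\subseteq\mathcal U(2\zeta),\qquad\mathcal R(\zeta)\subseteq\mathcal R_0\subseteq\mathcal R(2\zeta),\qquad\mathcal F\subseteq\mathcal F^+\subseteq\mathcal F',$$
where $\mathcal F'$ is $\mathcal F$ with $\beta$ replaced by $\beta-\sigma\varepsilon$.

Such polytopes have extended formulations of size polynomial in the input length, $1/\varepsilon$ and $1/\sigma$. To obtain them, round the entries of $A$ upward and replace squares by maxima of tangent lines on a fine grid. Replace each $\sqrt{xx'}$ by
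$$\min\{(\lambda x+x'/\lambda)/2:\ \lambda\in\{j/Q,\,Q/j\},\ j\in[Q]\},$$
which exceeds it by at most $1/Q$ on $[0,1]^2$. A polynomially large $Q$ suffices.

#### The variance bound

Assume that the guesses are correct. Fix $k^1\in\mathcal U$, and put
$$\bar k=(k^\circ+k^1)/2,\qquad x=(k^\circ-k^1)/2,$$
so that $\|x\|_1\le1$. Call $\eta\in\mathbb R^S$ *neutral* if
$$\sum_s\eta_sx_s=0\qquad\text{and}\qquad\sum_s\eta_sw_s\big(\sqrt{k^\circ_s}-\sqrt{k^1_s}\big)=0 .$$
For $\psi\in[-1,1]^S$, define
$$\omega(\psi)=\max\Big\{\sum_s\eta_sx_s\psi_s:\ \eta\text{ neutral},\ \|\eta\|_\infty\le1\Big\}\in[0,1].$$
For $r\in\mathcal R_0$ with $r\ne r^\circ$, define
$$\bar r=\frac{r+r^\circ}2,\qquad\gamma=\frac{(\sqrt r-\sqrt{r^\circ})^2}4,\qquad\tau=\|\gamma\|_1\le\frac12,\qquad\psi^y=E\Big(\mathbf e_y-\frac\gamma\tau\Big).$$
Then $\psi^y\in[-1,1]^S$ and $\sum_y\gamma_y\psi^y=0$.

**Lemma 5.** *If $t\ge0$ and $\bar k^\top E\bar r\ge V-t$, then $\sum_y\gamma_y\,\omega(\psi^y)\le2t+22\zeta/\beta$.*

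*Proof.* Put $\delta=10\zeta/\beta$. If $\tau\le\delta$, the claim follows from $\omega\le1$. So assume $\tau>\delta$.

Let $\eta$ be neutral with $\|\eta\|_\infty\le1$, and let $k^\eta=\bar k+\eta\circ x$. Each coordinate is a convex combination,
$$k^\eta_s=\tfrac{1+\eta_s}2k^\circ_s+\tfrac{1-\eta_s}2k^1_s .$$
Neutrality, $w\ge0$ and concavity of the square root give $k^\eta\in\mathcal U(2\zeta)$.

Now take the midpoint of $r$ and $r^\circ$ in square-root coordinates:
$$\tilde r=\Big(\frac{\sqrt r+\sqrt{r^\circ}}2\Big)^2=\bar r-\gamma .$$
It has mass $1-\tau$. The map $v\mapsto\|(w-Av)_+\|_2$ is convex, so $\|(w-A\sqrt{\tilde r})_+\|_2\le2\zeta$. Therefore
$$B(k^\eta,\tilde r)\ge w\cdot\sqrt{k^\eta}-2\zeta\ge\beta-4\zeta .$$

The skewness of $k^\eta$ exceeds $\Delta$ by at most $\zeta^2/S$. If it does exceed $\Delta$, mix in the uniform distribution with weight $1-\Delta/\mathrm{sk}(k^\eta)$. Since $\|k^\eta-\mathbf 1/S\|_1\le S\,\mathrm{sk}(k^\eta)$, in either case we obtain $k'\in\Sigma_S$ with $\mathrm{sk}(k')\le\Delta$ and $\|k'-k^\eta\|_1\le\zeta^2$. Then $\|\sqrt{k'}-\sqrt{k^\eta}\|_2\le\zeta$, so $B(k',\tilde r)\ge\beta-5\zeta$.

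For any label $y$, the vector $\tilde r+(\tau-\delta)\mathbf e_y$ dominates $\tilde r$ and has mass $1-\delta$. By Lemma 1(i), its value against $k'$ is at most $V$. Adding the remaining mass $\delta\mathbf e_y$ and returning to $k^\eta$ increases the value by at most $\delta+\zeta^2\le\delta':=11\zeta/\beta$. Since $E(\tilde r+\tau\mathbf e_y)=E\bar r+\tau\psi^y$, we obtain
$$(k^\eta)^\top E\bar r+\tau\,k^\eta\cdot\psi^y\le V+\delta'.\tag{3}$$

Averaging (3) with weights $\gamma_y/\tau$ gives $(k^\eta)^\top E\bar r\le V+\delta'$. The same holds for $-\eta$. As $k^\eta+k^{-\eta}=2\bar k$, it follows that
$$(k^\eta)^\top E\bar r\ge V-2t-\delta'.$$
Substitute this into (3) and maximize over $\eta$, separately for each $y$:
$$\tau\big(\bar k\cdot\psi^y+\omega(\psi^y)\big)\le2t+2\delta'.$$
Averaging again with weights $\gamma_y/\tau$ cancels the first term and proves the lemma. ∎

**Lemma 6.** *There is a random vector $X$ with at most three nonzero entries such that $\|X\|_1\le1$, $\mathbb EX=x$, and $\mathrm{Var}(X\cdot\psi)\le2\omega(\psi)$ for every $\psi\in[-1,1]^S$.*

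*Proof.* If $x=0$, take $X=0$. Otherwise restrict to the support of $x$; neutrality involves only these coordinates. Consider
$$\Big\{\lambda\ge0:\ \lambda-\mathbf 1\text{ is neutral},\ \sum_s\lambda_s|x_s|=\|x\|_1\Big\}.$$
This polytope contains $\mathbf 1$ and has three equality constraints, so its vertices have at most three nonzero entries. Choose a random vertex $\lambda$ with mean $\mathbf 1$, and set $X=\lambda\circ x$.

Let $Z=(X-x)\cdot\psi$, so that $\mathbb EZ=0$ and $|Z|\le2$. The vector $\eta=\mathbb E[Z\lambda]=\mathbb E[Z(\lambda-\mathbf 1)]$ is neutral, and $|\eta_s|\le2\,\mathbb E\lambda_s=2$. Therefore
$$\mathrm{Var}(X\cdot\psi)=\mathbb E[Z\,(X\cdot\psi)]=\sum_s\eta_sx_s\psi_s\le2\omega(\psi).\qquad∎$$

#### From the variance bound to a cut

Let $\mathcal N(k^1)$ be the list of vectors $k^1+\frac2N\sum_{i=1}^NX_i$, rounded entrywise to multiples of $\varepsilon/S$. Here each $X_i$ ranges over vectors with at most three nonzero entries, all multiples of $\varepsilon$ in $[-1,1]$. The list has at most $(3S/\varepsilon)^{3N}$ members, each of $\ell_1$ norm at most $8$.

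**Lemma 7.** *Let $\mathcal R'\subseteq\mathcal R_0$ be convex and contain $r^\circ$, and let $t\ge0$. Suppose that both $k^\circ$ and $k^1$ have value at least $V-t$ against every $r\in\mathcal R'$. Then some $\hat k\in\mathcal N(k^1)$ satisfies*
$$\big|(\hat k-k^\circ)^\top E(r-r^\circ)\big|\le c_5\,\varepsilon\sqrt{1+t/\zeta}\qquad\text{for all }r\in\mathcal R',$$
*where the integer $c_5$ depends only on $\beta$.*

*Proof.* Let $\hat x$ be the average of $N$ independent copies of $X$, and let $\xi=E^\top(\hat x-x)$. Put $v_{yy'}=\mathrm{Var}\big(X^\top E(\mathbf e_y-\mathbf e_{y'})\big)$. Call a pair of labels *bad* if
$$(\xi_y-\xi_{y'})^2>4v_{yy'}L/N+4L^2/N^2 .$$
By Fact 3, each pair is bad with probability at most $2e^{-L}$. Fix an outcome for which $\sum_{\text{bad}}\pi_y\pi_{y'}\le2e^{-L}$. This choice does not depend on $r$.

Let $r\in\mathcal R'$ with $r\ne r^\circ$. Then $\bar r\in\mathcal R'$, so Lemma 5 applies. For every vector $g$,
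$$\sum_y\gamma_y\Big(g_y-\frac{g\cdot\gamma}\tau\Big)^2=\frac1{2\tau}\sum_{y,y'}\gamma_y\gamma_{y'}(g_y-g_{y'})^2.\tag{4}$$
Apply (4) to $g=E^\top(X-x)$ and take expectations. By Lemmas 5 and 6,
$$\frac1{2\tau}\sum_{y,y'}\gamma_y\gamma_{y'}v_{yy'}=\sum_y\gamma_y\mathrm{Var}(X\cdot\psi^y)\le4t+44\zeta/\beta .$$

For the bad pairs, use $|\xi_y-\xi_{y'}|\le2$ and $\gamma\le K\pi$. The latter gives
$$\sum_{\text{bad}}\gamma_y\gamma_{y'}\le\min\{\tau^2,\,2K^2e^{-L}\}\le\sqrt2\,\tau Ke^{-L/2}\le\sqrt2\,\tau\varepsilon^2 .$$
Now apply (4) to $g=\xi$, and write $\bar\xi=\xi\cdot\gamma/\tau$. Since $L/N\le\varepsilon^2/\zeta\le\varepsilon$,
$$\sum_y\gamma_y(\xi_y-\bar\xi)^2\le\frac{4\varepsilon^2}\zeta\Big(4t+\frac{44\zeta}\beta\Big)+\varepsilon^2+3\varepsilon^2=O\big(\varepsilon^2(1+t/\zeta)\big).$$

The entries of $r-r^\circ$ sum to zero, and $|r_y-r^\circ_y|=2\sqrt{\gamma_y}\,(\sqrt{r_y}+\sqrt{r^\circ_y})$. By Cauchy–Schwarz,
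$$|\xi\cdot(r-r^\circ)|\le4\Big(\sum_y\gamma_y(\xi_y-\bar\xi)^2\Big)^{1/2}=O\big(\varepsilon\sqrt{1+t/\zeta}\big).$$
Finally, $k^1+2\hat x-k^\circ=2(\hat x-x)$. Rounding $k^1+2\hat x$ to a member of $\mathcal N(k^1)$ moves it by at most $7\varepsilon$ in $\ell_1$. As $\|E(r-r^\circ)\|_\infty\le1$, this adds at most $7\varepsilon$ to the error. ∎

#### The algorithm

For a polytope $\mathcal R'\subseteq\mathcal R_0$, define
$$\Phi(\mathcal R')=\max\Big\{\min_{r'\in\mathcal R'}k^\top Er'\ :\ (k,r)\in\mathcal F^+,\ k\in\mathcal U,\ r\in\mathcal R'\Big\}.$$
Dualizing the inner minimum makes this a linear program. Let $T=\lceil\log_2\log_2(1+1/\varepsilon)\rceil$ and $c_6=c_5+2$.

For each initial guess $(y_0,\ell,w)$, perform the following steps for $j=0,\dots,T-1$, discarding any branch on which a program is infeasible.

1. Solve $\Phi(\mathcal R_j)$, and let $k^{(j)}$ be an optimal $k$.
2. Branch over all $\hat k\in\mathcal N(k^{(j)})$ and all multiples $\vartheta$ of $\varepsilon$ in $[-9,9]$.
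3. Set $\mathcal R_{j+1}=\{r\in\mathcal R_j:\ \hat k^\top Er\ge\vartheta\}$.

Output $\bar\ell=\max\Phi(\mathcal R_T)+8c_6^2\varepsilon$, where the maximum is over the feasible branches.

**Tightness.** On any branch, taking $r'=r$ and applying Lemma 1(ii) gives $\Phi(\mathcal R_T)\le V+2\varepsilon$. Hence $\bar\ell\le V+O(\varepsilon)$.

**Validity.** Set $t_0=1$ and $t_{j+1}=c_6\varepsilon\sqrt{1+t_j/\zeta}$. We show that some branch with correct initial guesses satisfies, for all $j\le T$,
$$r^\circ\in\mathcal R_j\qquad\text{and}\qquad k^{\circ\top}Er\ge V-t_j\ \text{ for all }r\in\mathcal R_j.\tag{5}$$
This holds for $j=0$ because $V\le1$.

Suppose that (5) holds for $j$. Then $(k^\circ,r^\circ)$ is feasible for $\Phi(\mathcal R_j)$, so $\Phi(\mathcal R_j)\ge V-t_j$. Thus $k^{(j)}$ also has value at least $V-t_j$ on all of $\mathcal R_j$. Take $\hat k$ from Lemma 7 with $k^1=k^{(j)}$, and let $\vartheta$ be $\hat k^\top Er^\circ$ rounded down to a multiple of $\varepsilon$. Then $r^\circ\in\mathcal R_{j+1}$, and every $r\in\mathcal R_{j+1}$ satisfies
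$$\begin{aligned}
k^{\circ\top}Er&=k^{\circ\top}Er^\circ+\hat k^\top E(r-r^\circ)-(\hat k-k^\circ)^\top E(r-r^\circ)\\
&\ge(V-\varepsilon)-\varepsilon-c_5\varepsilon\sqrt{1+t_j/\zeta}\ \ge\ V-t_{j+1}.
\end{aligned}$$
This proves (5).

Let $s_j=1+t_j/\varepsilon$. Since $\zeta\ge\varepsilon$, we have $s_{j+1}\le2c_6\sqrt{s_j}$. Hence $s_T\le4c_6^2\,s_0^{2^{-T}}\le8c_6^2$. On this branch $\Phi(\mathcal R_T)\ge V-8c_6^2\varepsilon$, so $\bar\ell\ge V$.

**Running time.** Every linear program has size polynomial in the input length, $1/\varepsilon$ and $1/\sigma$. Each initial guess produces $(SC/\varepsilon)^{O(NT)}$ branches, and $NT=O(\zeta\varepsilon^{-2}\log^2(1/\varepsilon))$.

For a general training distribution there are $(C+1)^{O(\zeta^{-2})}$ initial guesses, and choosing $\zeta=\Theta(\varepsilon^{2/3})$ gives $\kappa=4/3$. For a fair training distribution there are $O(C\zeta^{-3})$ initial guesses, and choosing $\zeta=\varepsilon$ gives $\kappa=1$. ∎
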